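# Superlinear Pareto Fronts in Single-Chord Augmentation of Random Weighted Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** One extra link in a ring network can speed up consensus and reduce its sensitivity to noise. Deng, Chang and Yang treated the choice of this chord as a Pareto problem for algebraic connectivity and the Kirchhoff index, and proposed to screen it with linear or near-linear candidate sets. We determine how small such sets can be in their random model, where the $n$ conductances are i.i.d. with a fixed nonconstant law on $[1,\kappa]$ and the chord conductance is bounded below. The number of Pareto-efficient chords has order $n^{7/6}$ if the law has a bounded density, and order $n^{5/4}$ if the resistances are integer multiples of a common unit. We identify both limit distributions and show that no law in the model gives an order above $n^{5/4}$. In these two cases, every near-linear candidate set retains a vanishing fraction of the efficient chords, and resistance-balanced windows need order $n^{3/2}$ candidates to retain a positive fraction. A rule that balances squared voltages retains almost all efficient chords and matches the lower bound up to an arbitrarily slowly growing factor. The lower bounds concern exact efficiency, not approximation of the objective values.

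**Keywords**: weighted cycles; algebraic connectivity; Kirchhoff index; Pareto front; screening lower bounds; renewal processes.

## 1 Introduction

Agents that patrol a perimeter or hold a circular formation often communicate along a ring. Such a network is cheap to maintain, but averaging over it is slow and sensitive to noise. The smallest possible repair is one additional link, called a chord.

Two quantities measure the value of a chord. The algebraic connectivity [7] gives the rate of convergence to consensus, and the Kirchhoff index gives the stationary disagreement under noise [2]. Deng, Chang and Yang [4] posed their joint optimization as a Pareto problem over the $n(n-3)/2$ chords of a weighted cycle. For i.i.d. bounded conductances, they proved that a suitable chord splitting the total resistance almost evenly is near-optimal for the first objective. They then introduced two screening rules, RBAPS and AW-RBAPS, intended to recover the front from a linear or near-linear number of such chords. The size of the front limits every rule of this kind. We know of no earlier bound on it other than the trivial one.

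Other work on edge addition optimizes algebraic connectivity alone. It includes the heuristics of Ghosh and Boyd [8], the approximation algorithms of Yalamanchili and Bhaskara [13], and the asymptotically optimal placements of several chords on unweighted cycles by Pérez and Shen [11]. Pareto optima have been counted for independent planar samples [1, 5, 9] and for randomly perturbed linear objectives [12]. Those results do not apply here, because order $n^2$ objective vectors depend nonlinearly on only $n$ random variables. We borrow from the planar-sample literature the method of integrating the probability that a dominating region is empty. The quadratic shape of our region is the familiar fold of smooth two-objective optimization [10]. The resistance coordinates and the use of the secular equation follow [4].

Our argument has three parts.

- *Geometry.* Almost all efficient chords lie close to a curve on which the two arcs carry equal sums of squared voltages.
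- *Counting.* Near this curve, dominance is decided by near-coincidences of two independent renewal processes.
- *Algorithm.* The curve can be located by bisection, without computing eigenvectors.

For i.i.d. nonconstant conductances in $[1,\kappa]$ and a chord conductance bounded below, this gives the following results.

1. The front has $O_{\mathbb P}(n^{5/4})$ points for every law.
2. Its size divided by $n^{7/6}$ has a positive limit in distribution for laws with a bounded density. The same holds with $n^{5/4}$ for arithmetic resistance laws.
3. For these two classes, we obtain a lower bound for all screening rules, a rule that essentially attains it, and the limiting expected coverage of AW-RBAPS.

**Organization.** Section 2 sets up the model. Sections 3 and 4 describe the two objectives finely enough to compare neighboring chords. Section 5 states the limit theorem, Section 6 applies it to screening, and Section 7 concludes. Appendix A contains auxiliary results, and Appendix B proves the statements of the main text.

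## 2 Preliminaries and Problem Statement

### 2.1 Objectives and efficient chords

The cycle has vertex set $\mathbb Z/n\mathbb Z$. The edge $\{i,i+1\}$ has conductance $c_i$ and resistance $r_i=1/c_i$. Its Laplacian $L$ has eigenvalues $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$, and its Kirchhoff index is $K_f(L)=n\operatorname{tr}L^\dagger$.

A chord $e=\{p,q\}$ joins two nonadjacent vertices and has conductance $w$. With $\boldsymbol b=\boldsymbol e_p-\boldsymbol e_q$, the objectives are
$$
\Delta_e=\lambda_1(L+w\boldsymbol b\boldsymbol b^\top)-\lambda_1(L),\qquad
\mathcal I_e=K_f(L)-K_f(L+w\boldsymbol b\boldsymbol b^\top).
$$
Interlacing and the Sherman–Morrison formula give [4]
$$
0\le\Delta_e\le\gamma:=\lambda_2-\lambda_1,\qquad
\mathcal I_e=\frac{n\,\|L^\dagger\boldsymbol b\|_2^2}{1/w+\boldsymbol b^\top L^\dagger\boldsymbol b}.\tag{2.1}
$$

A chord $e'\ne e$ *weakly dominates* $e$ if $\Delta_{e'}\ge\Delta_e$ and $\mathcal I_{e'}\ge\mathcal I_e$. It *dominates* $e$ if, in addition, one inequality is strict. The undominated chords form the efficient set $\mathcal E_{\rm P}$, and their objective vectors form the front $\mathcal F_{\rm P}$.

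**Assumption 2.1 (Random model).** The $c_i$ are i.i.d. with a fixed nonconstant law on $[1,\kappa]$. The conductance $w$ is the same for all chords. It may depend on $n$ and on the $c_i$, and it satisfies $w\ge w_0$ for a fixed $w_0>0$.

This assumption is in force throughout. Put $m=\mathbb Er_0$ and $\nu=\sqrt{\operatorname{Var}r_0}/m$. We single out two cases.

- **(D)** The law of $r_0$ has a bounded density. This includes the uniform conductances used in the experiments of [4].
- **(A)** The law of $r_0$ is arithmetic: it is supported on $g\mathbb Z$ for some $g>0$, taken as large as possible. An example is $c_0$ uniform on $\{1,2\}$.

### 2.2 Resistance coordinates

Extend the $r_i$ periodically, and set $s_0=0$, $s_{i+1}=s_i+r_i$, $S=s_n$ and $t_i=s_i/S$. The gaps between consecutive nodes $t_i$ lie in $[1/(\kappa n),\kappa/n]$. On $\mathbb T=\mathbb R/\mathbb Z$, write
$$
\mu=\frac1n\sum_{i=0}^{n-1}\delta_{t_i},\qquad d\mu=dt+\varepsilon\,dB_n,\qquad \varepsilon=n^{-1/2},
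$$
where $B_n$ is periodic and right-continuous with $\int B_n\,dt=0$. Its limit will be $\nu$ times a centered Brownian bridge,
$$
B(t)=\nu\sum_{k\ge1}\frac{\zeta_k\cos2\pi kt+\zeta_k'\sin2\pi kt}{\sqrt2\,\pi k},
$$
where the coefficients are independent standard Gaussians.

**Lemma 2.2 (Coupling).** *The cycles for all $n$ can be realized on one probability space so that, almost surely, $B_n\to B$ uniformly and*
$$
t_{i+k}-t_i=\frac kn+O\Big(\frac{\sqrt{k\log n}}n\Big)\quad(0\le k\le n),\qquad
\varepsilon|B_n(t)-B_n(t')|=O\big(\omega(|t-t'|)\big),
$$
*where $\omega(d)=\sqrt{(d+1/n)(\log n)/n}$.*

We work on this space. Asymptotic estimates hold almost surely for large $n$, uniformly over the chords concerned. Their constants may depend on the realization, except in bounds on probabilities. For a function $\phi$ of bounded variation, integration by parts gives
$$
\Big|\int\phi\,dB_n\Big|\le C\operatorname{TV}(\phi).\tag{2.2}
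$$

We represent a chord by a *pair* of integers $(p,q)$ with $2\le q-p\le n-2$. Its position $x$ and resistance imbalance $y$ are defined by
$$
a:=t_p=x-\frac y2,\qquad b:=t_q=x+\frac12+\frac y2 .
$$
The pair $(q,p+n)$ represents the same chord and has coordinates $(x+\frac12,-y)$. We write $\|x\|$ for the distance from $x$ to $\frac12\mathbb Z$. Primes refer to a second pair $e'$, and $d(e,e')=|x'-x|+|y'-y|$.

### 2.3 Problem statement

Following [4], the *coverage* of a candidate set $\mathcal Q$ is $\operatorname{cov}(\mathcal Q)=|\mathcal Q\cap\mathcal E_{\rm P}|/|\mathcal E_{\rm P}|$.

**Problem 2.3.** Find the asymptotic size of $\mathcal E_{\rm P}$, and the number of candidates that a screening rule needs for coverage close to one.

## 3 Voltage Balance and Kirchhoff Index

The two arcs of a chord have lengths $\ell_1=\frac12+y$ and $\ell_2=\frac12-y$. The effective resistance between its endpoints is $SR$, where $R=\ell_1\ell_2=\frac14-y^2$. Let $h$ be the voltage on the cycle with $h(a)=\frac12$ and $h(b)=-\frac12$. It is linear on each arc.

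**Definition 3.1 (Voltage imbalance).** Set
$$
Q_1=\int_{(a,b]}h^2\,d\mu,\qquad Q_2=\int_{(b,a+1]}h^2\,d\mu,\qquad V=6(Q_1-Q_2).
$$

The vector $L^\dagger\boldsymbol b$ equals $SR\,(h-\int h\,d\mu)$ at the nodes. With $\rho=1/(wS)=O(1/n)$, formula (2.1) becomes
$$
G:=\log\frac{12\,\mathcal I_e}{n^2S}=\log\Big(\frac{R^2}{R+\rho}\cdot12\operatorname{Var}_\mu h\Big).\tag{3.1}
$$
These formulas define $G$ and $V$ for all real $x$ and $|y|<\frac12$. The function $G$ is continuous, and piecewise smooth on horizontal and vertical lines. Put
$$
\alpha(x)=-48\big(B(x)+B(x+\tfrac12)\big),\qquad f(x)=\int_0^x\alpha(t)\,dt .
$$
Both functions have period $\frac12$.

**Theorem 3.2 (Gradient of the coherence objective).** *Everywhere, $\exp G\le R(1+O(\varepsilon))$. For $|y|\le\frac13$ we have $\exp G=R(1+O(\varepsilon))$ and, when $a$ and $b$ are not nodes,*
$$
\partial_yG=-\frac{2+O(\varepsilon)}R\,V+O(1/n),\qquad \partial_xG=O(\varepsilon).
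$$
*If also $y\to0$, then $\partial_xG=\varepsilon(\alpha(x)+o(1))$.*

Thus, at a given position, the best chords for coherence have $V$ close to zero. The next lemma compares $V$ with $y$.

**Lemma 3.3 (Voltage and resistance imbalance).** *For all points $e=(x,y)$ and $e'=(x',y')$,*
$$
V=y+O(\varepsilon),\qquad V'-V=y'-y+O\big(\omega(d(e,e'))\big).\tag{3.2}
$$
*For every $p$ we have $V_{p,p+2}<0<V_{p,p+n-2}$. If $V_{p,q_0}\le0<V_{p,q_0+1}$, then*
$$
nV_{p,q}=q-q_0+O\Big(\sqrt{(1+|q-q_0|)\log n}\Big).\tag{3.3}
$$

## 4 Algebraic Connectivity

Define $x_*$ modulo $\frac12$ by requiring that $\int e^{4\pi i(t-x_*)}\,dB(t)$ be real and positive. Also put
$$
\chi(x)=-\frac\pi4\int_{\mathbb T}\cos2\pi(t-x)\,|\sin2\pi(t-x)|\,dB(t).
$$
An estimate of $\Delta_e$ alone cannot order chords that are very close to each other. We therefore control the increments of the error as well.

**Theorem 4.1 (Phase representation of the gain).** *For large $n$ we have $\gamma>0$. There are numbers $x_n$ with $\|x_n-x_*\|\to0$ such that, for pairs with $|y|\le\frac13$,*
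$$
\Delta_e=\gamma\cos^2 2\pi\theta_e,\qquad \theta_e=x-x_n+E_e,
$$
*where $|E_e|\le C\varepsilon$ and $|E_{e'}-E_e|\le C\varepsilon\,d(e,e')$. If $x'=x$ and $y,y'=O(\varepsilon)$, then*
$$
\theta_{e'}-\theta_e=\varepsilon\big(\chi(x)+o(1)\big)(y'-y).\tag{4.1}
$$

**Lemma 4.2 (Few chords are very close to the ceiling).** *For fixed $K$, only $O(n\log n)$ chords satisfy $\Delta_e\ge\gamma(1-K/n^2)$.*

## 5 Size of the Pareto Front

To leading order, connectivity favors positions close to $x_*$, while coherence favors large values of $f$. The positions that survive this comparison form the *record set*
$$
\mathcal R=\Big\{x\in\mathbb R/\tfrac12\mathbb Z:\ f(x')<f(x)\text{ whenever }x'\ne x\text{ and }\|x'-x_*\|\le\|x-x_*\|\Big\}.
$$

**Theorem 5.1 (Limit laws for the front).** *Under Assumption 2.1, the following hold.*

1. *For every law, $n^{-5/4}|\mathcal E_{\rm P}|$ is bounded in probability.*
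2. *In case (D),*
$$
n^{-7/6}|\mathcal E_{\rm P}|\ \xrightarrow{\ d\ }\ \Gamma(4/3)\int_{\mathcal R}\Big(\frac{3|\alpha(x)|}2\Big)^{1/3}dx .
$$
3. *In case (A),*
$$
n^{-5/4}|\mathcal E_{\rm P}|\ \xrightarrow{\ d\ }\ \int_{\mathcal R}\Big(\frac{g|\alpha(x)|}{8m}\Big)^{1/2}dx .
$$

*Both limits are almost surely finite and positive. The same statements hold for $|\mathcal F_{\rm P}|$.*

The proof examines the strip $|V|=O(\eta)$. We take $\eta=n^{-5/6}$ for part 2 and $\eta=n^{-3/4}$ for parts 1 and 3, and we put $N=n\eta$. The coordinates of $e'$ relative to $e$ are
$$
X=\frac S{nm}\cdot\frac{\varepsilon(x'-x)}{\eta^2},\qquad Y=\frac S{nm}\cdot\frac{y'-y}\eta .\tag{5.1}
$$
The factor $S/(nm)$ tends to one. It makes $X$ and $Y$ depend only on the resistances between corresponding endpoints.

**Proposition 5.2 (Dominance is local).** *Almost every $\bar x$ satisfies $\alpha(\bar x)\chi(\bar x)\ne0$ and has the following property. Along any sequence of values of $n$ tending to infinity, let $e$ be pairs with $x\to\bar x$ and $V/\eta\to Z\in\mathbb R$.*

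1. *If $\bar x\notin\mathcal R$, then $e$ is eventually dominated.*
2. *If $\bar x\in\mathcal R$, then chords weakly dominating $e$ have representatives with bounded $(X,Y)$. For any pairs $e'$ with bounded $(X,Y)$, the difference $\Delta_{e'}-\Delta_e$ eventually has the sign of $-\alpha(\bar x)(\theta_{e'}-\theta_e)$, and*
$$
\frac{\varepsilon(\theta_{e'}-\theta_e)}{\eta^2}=X+o(1),\qquad
\frac{G'-G}{\eta^2}=\alpha(\bar x)X+4Z^2-4(Z+Y)^2+o(1).
$$

The limiting region of dominating chords is therefore the parabolic segment
$$
\mathcal D=\big\{(X,Y):0\le-\alpha(\bar x)X\le4Z^2-4(Z+Y)^2\big\},\qquad |\mathcal D|=\frac{16|Z|^3}{3|\alpha(\bar x)|}.\tag{5.2}
$$

**Remark 5.3 (Origin of the exponents).** Chords have average density $n^2$ in the $(x,y)$-plane, so the strip contains about $n^2\eta$ of them. In case (D), the region $\mathcal D$ contains about $n^2\eta^3/\varepsilon$ chords, which is of order one when $\eta=n^{-5/6}$. In case (A), the positions lie on a grid with spacing of order $1/n$. The region reaches the next grid line only when $\eta^2/\varepsilon$ is of that order, which gives $\eta=n^{-3/4}$.

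## 6 Consequences for Screening

The AW-RBAPS set $\mathcal P_\tau$ of [4] consists of all chords with $|y|\le\tau/2$ and at most $3n$ others. RBAPS is the case $\tau=0$ and has at most $3n$ chords. The following rule centers the window at $V=0$ instead.

> **Algorithm 1: Voltage-balanced screening**
>
> **Input:** the conductances and an integer half-width $K\ge1$.
>
> 1. Form prefix sums of $s_i$ and $s_i^2$ for $0\le i\le2n$.
> 2. For each $0\le p<n$, bisect $\{p+2,\dots,p+n-2\}$ to find $q_0$ with $V_{p,q_0}\le0<V_{p,q_0+1}$. Skip $p$ if the endpoint signs do not permit this.
> 3. Return the set $\mathcal V_K$ of all resulting chords $\{p,q\}$ with $|q-q_0|\le K$.

Since $h^2$ is quadratic on each arc, each value of $V$ costs $O(1)$ arithmetic operations. The algorithm returns at most $(2K+1)n$ chords in $O(n\log n+nK)$ operations.

**Corollary 6.1 (Limits of screening).** *Under Assumption 2.1, let $N=n^{1/6}$ in case (D) and $N=n^{1/4}$ in case (A). In either case the following hold.*

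1. *Any candidate sets of size $o(nN)$, however computed, have coverage tending to zero in probability.*
2. *If $K/N\to\infty$, then $\operatorname{cov}(\mathcal V_K)\to1$ in probability.*
3. *If $\tau\sqrt n\to t\in[0,\infty]$, and $\Phi$ is the standard normal distribution function, then*
$$
\mathbb E\operatorname{cov}(\mathcal P_\tau)\to2\Phi\Big(\frac{\sqrt5\,t}{3\nu}\Big)-1.
$$
*In particular, AW-RBAPS with $o(n^{3/2})$ candidates has vanishing coverage.*

**Remark 6.2 (Relation to the experiments of [4]).** The corollary does not conflict with the high hypervolume ratios reported there. The RBAPS chord $e_0$ in the proof of Lemma A.5 is within a factor $1-O(\varepsilon)$ of both optima.

Our limits come without rates, and we have not tested them numerically. Substituting the parameters of [4] ($n=200$, $\tau=0.1$, $\nu\approx1.9$) into part 3 gives about $0.42$, whereas the reported mean coverage is $0.977$. That figure is hard to use as a check. The same experiment reports full coverage in 93 of 100 runs, but retention of the knee chord, which is efficient, in only 56.

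## 7 Conclusion

In the i.i.d. model, the Pareto front has order $n^{7/6}$ for bounded densities and order $n^{5/4}$ for arithmetic resistances. Near-linear screening cannot recover it in either case. Resistance balance misses its center by about $\sqrt n$ vertices, while its width is only $n^{1/6}$ or $n^{1/4}$ vertices. Voltage balance removes this offset. For other laws, such as two incommensurable resistance values, we have proved only the upper bound $n^{5/4}$.

## Appendix A. Auxiliary results

Lemmas A.1 and A.2 rely only on the setup of Section 2 and on definitions. The remaining lemmas also use Sections 3 and 4, whose proofs need nothing from this appendix except Lemma A.1.

### A.1 Low modes in the Lipschitz norm

Put $\Lambda_k=nS\lambda_k$. Let $u_k$ be the piecewise linear interpolants of the eigenvectors, orthonormal in $L^2(\mu)$. Then $-u_k''=\Lambda_ku_k\,\mu$ as measures. The next lemma strengthens the sinusoidal approximation of [4].

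**Lemma A.1.** *Fix $k\ge1$ and put $j=\lceil k/2\rceil$. Then $\Lambda_k=(2\pi j)^2+O(\varepsilon)$, and $u_k$ is within $O(\varepsilon)$ in $W^{1,\infty}$ of a sinusoid of frequency $j$. Moreover, $\Lambda_1<\Lambda_2$ for large $n$. With a suitable sign of $u_2$,*
$$
U:=u_1+iu_2=\sqrt2\,e^{2\pi i(t-x_n)}+O(\varepsilon)\quad\text{in }W^{1,\infty},\qquad \|x_n-x_*\|\to0 .
$$

*Proof.* Give $H^1(\mathbb T)/\mathbb R$ the norm $\|u'\|_2$. The nonzero eigenvalues of the form $\operatorname{Var}_\mu u$ are the numbers $1/\Lambda_k$. Those of $\operatorname{Var}_{dt}u$ are the numbers $(2\pi j)^{-2}$, each taken twice. By (2.2), the forms differ by at most $C\varepsilon\|u'\|_2^2$. The min–max principle gives the eigenvalue estimate.

For $u=u_k$ we have $\|u\|_\infty\le\|u'\|_2=O(1)$, and
$$
u''+(2\pi j)^2u=\Big[\big((2\pi j)^2-\Lambda_k\big)u+\varepsilon\Lambda_ku'B_n\Big]-\varepsilon\Lambda_k(uB_n)'.
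$$
The bracket is $O(\varepsilon)$ in $L^1$, and $uB_n$ is bounded. Let $\mathcal K$ be a periodic solution of $\mathcal K''+(2\pi j)^2\mathcal K=\delta_0-2\cos2\pi jt$. Then $\mathcal K$ and $\mathcal K'$ are bounded, and $\mathcal K''$ is a finite measure. Convolving the equation with $\mathcal K$ shows that $u$ minus its frequency-$j$ component is $O(\varepsilon)$ in $W^{1,\infty}$.

By (2.2), the frequency-one components of $u_1,u_2$ are orthonormal in $L^2(dt)$ up to $O(\varepsilon)$. This gives the formula for $U$ with some $x_n$. Write $\phi_1+i\phi_2=\sqrt2e^{2\pi i(t-x_n)}$. Testing the equation for $u_k$ against $\phi_l$, for $k,l\in\{1,2\}$, gives
$$
(4\pi^2-\Lambda_k)\delta_{kl}=4\pi^2\varepsilon\int\phi_k\phi_l\,dB_n+O(\varepsilon^2).
$$
Hence $\Lambda_2-\Lambda_1=8\pi^2\varepsilon\int e^{4\pi i(t-x_n)}dB_n+O(\varepsilon^2)$. The left side is real and nonnegative, and $\int e^{4\pi it}dB_n\to\int e^{4\pi it}dB\ne0$. The remaining claims follow. ∎

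### A.2 The record set

Call $x$ *regular* if the following hold:

- $0<\|x-x_*\|<\frac14$ and $\alpha(x)\chi(x)\ne0$;
- either $x\in\mathcal R$, or some $x'$ has $\|x'-x_*\|<\|x-x_*\|$ and $f(x')>f(x)$.

**Lemma A.2.** *Almost surely, almost every $x$ is regular and $\mathcal R$ contains an interval.*

*Proof.* Condition on the frequency-two coefficients of $B$, which determine $x_*$. Each $\alpha(x_*+t)$ is then a nondegenerate Gaussian. So is $f(x_*+t)-f(x_*-t)$ for $0<t<\frac14$, because $\sin8\pi t$ and $\sin12\pi t$ do not both vanish. Unconditionally, each $\chi(x)$ is a nondegenerate Gaussian. By Fubini's theorem, almost every $x$ satisfies the first condition and has $f(x)\ne f(2x_*-x)$.

The local maximum values of $f$ form a countable set, and each level set of $f$ meets $\{\alpha\ne0\}$ in a countable set. So, for almost every $x$, the value $f(x)$ is not a local maximum value.

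Suppose that such an $x$ violates the second condition. Then $f\le f(x)$ on the arc $\|x'-x_*\|\le\|x-x_*\|$, with equality at some $x'\ne x$. This point is either the other endpoint or an interior local maximum. Both have been excluded.

Finally, $\alpha(x_*)\ne0$ almost surely. Then $f$ is strictly monotone near $x_*$, so $\mathcal R$ contains a one-sided neighborhood of $x_*$. ∎

### A.3 Near-coincidences of renewal processes

For a set $\mathcal A$ of pairs, define a measure on $\mathbb T\times\mathbb R$ by
$$
\mathfrak m_n[\mathcal A]=\frac1{nN}\sum_{e\in\mathcal A,\ 0\le p<n}\delta_{(x_e,\,V_e/\eta)}.
$$
When $\mathcal A$ is a set of chords, this counts each chord twice. If $V=O(\eta)$, then $y=O(\varepsilon)$ and $x=t_p+o(1)$. Hence (3.3) gives
$$
\mathfrak m_n[\text{all}]\to dx\,dZ\ \text{ vaguely},\qquad \mathfrak m_n[\text{all}]\{|Z|\le K\}\le CK\quad(K\ge1).\tag{A.1}
$$

Call a pair *central* if $n/5\le q-p\le4n/5$. For large $n$, this includes all pairs with $|y|\le\frac14$. Let $\Pi_e$ be the set of coordinates (5.1) of all other pairs. Call a central pair *$J$-blocked* if $\Pi_e$ misses at least one of the four boxes $\{1\le\pm X\le J,\ 1\le\pm Y\le2\}$.

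We use the renewal theorem [6, Chapter XI] for the partial sums $A_k$ of i.i.d. copies of $r_0$. In case (A), it states that the probability of visiting $jg$ tends to $g/m$ as $j\to\infty$. In case (D), it states that $\mathbb E\sum_k\phi(t-A_k)\to m^{-1}\int\phi$ as $t\to\infty$, for continuous compactly supported $\phi$.

Let $\varphi$ be the density in case (D). The renewal density $\mathsf u=\sum_{k\ge1}\varphi^{*k}$ is at most $(\kappa+1)\|\varphi\|_\infty$. Taking $\phi=\varphi*\varphi$ shows that $\mathsf u(t)\to1/m$.

**Lemma A.3.** *In case (D), with $\eta=n^{-5/6}$, the following hold almost surely.*

1. *For every finite union $\mathcal C$ of compact rational boxes, $\mathfrak m_n[\Pi_e\cap\mathcal C=\emptyset]\to e^{-|\mathcal C|}\,dx\,dZ$ vaguely.*
2. *For integers $2\le J\le\log^2n$ and all $K\ge1$,*
$$
\mathfrak m_n[J\text{-blocked}]\{|Z|\le K\}\le CK(e^{-cJ}+n^{-1/30}).
$$
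3. *For large $n$, no pair is $\lfloor\log^2n\rfloor$-blocked.*

*Proof. Step 1: Poisson limit.* Fix a central pair $(p,q)$, and consider points of $\Pi_e$ with $|X|\le\log^2n$ and $Y$ bounded. They depend only on edges within $O(N)$ steps of $p$ or $q$, and they satisfy
$$
|(s_{p'}-s_p)+(s_{q'}-s_q)|=2m|X|/N<1/(2\kappa).
$$
Thus $p'-p$ and $q'-q$ are nonzero and have opposite signs. The points with $Y>0$ and those with $Y<0$ use disjoint edges and are independent. By symmetry it suffices to treat $Y>0$.

The walks $A_i=s_p-s_{p-i}$ and $A_j'=s_{q+j}-s_q$ are independent in the relevant range, and
$$
X=\frac{N(A'_j-A_i)}{2m},\qquad Y=\frac{A_i+A'_j}{Nm}.
$$
Every step is at least $1/\kappa$. So distinct index pairs with $|A_j'-A_i|<1/(2\kappa)$ differ in both indices, and the two indices are ordered in the same way. If $W$ counts the points in $\mathcal C_+=\mathcal C\cap\{Y>0\}$, it follows that
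$$
\mathbb E\binom Wk=\int_{\substack{(X_l,Y_l)\in\mathcal C_+\\ Y_1<\dots<Y_k}}\ \prod_{l=1}^km^2\,\mathsf u(a_l-a_{l-1})\,\mathsf u(a'_l-a'_{l-1})\,dX_l\,dY_l .
$$
Here $a_0=a_0'=0$, $a_l=NmY_l/2-mX_l/N$ and $a_l'=NmY_l/2+mX_l/N$. The factor $m^2$ is the Jacobian.

The integral is at most $C^k/k!$, and it tends to $|\mathcal C_+|^k/k!$ by bounded convergence. Inclusion–exclusion gives $\mathbb P(W=0)\to e^{-|\mathcal C_+|}$. Hence $\mathbb P(\Pi_e\cap\mathcal C=\emptyset)\to e^{-|\mathcal C|}$. This probability is the same for all central pairs.

*Step 2: tail bound.* Choose $D$ with $\mathsf u\ge1/(2m)$ on $[D,\infty)$. Take at least $cN$ levels $z_l\in[0.6Nm,0.9Nm]$, spaced $D+4$ apart. Fix a sign. Trial $l$ succeeds if some $(i,j)$ has $A_i\in[z_l,z_l+1/(2\kappa)]$ and $\pm X\in[1,J]$. Such an index pair is unique and has $1\le Y\le2$.

Condition on both walks up to their first passages above $z_{l-1}+2$. This determines the earlier trials and leaves both targets at distance at least $D$. By uniqueness, the conditional success probability is the expected number of successful index pairs. It is therefore at least
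$$
\frac1{(2m)^2}\cdot\frac1{2\kappa}\cdot\frac{2m(J-1)}N .
$$
Thus a central pair is $J$-blocked with probability at most $4e^{-cJ}$. A union bound and the Borel–Cantelli lemma prove part 3.

*Step 3: passage to the random strip.* For each central value of $q-p$, divide $0\le p<n$ into runs of between $n^{1/4}$ and $3n^{1/4}$ consecutive integers. Consider the indicators of either of the events above along one run. They split into $O(N)$ residue classes, each containing at least $cn^{1/12}$ independent variables.

By Hoeffding's inequality, their average differs from its mean by more than $n^{-1/30}$ with probability at most $CN\exp(-cn^{1/60})$. Almost surely, for large $n$, this happens for no run and no $J$. The same holds for each of the countably many sets $\mathcal C$.

Along a run, $x$ varies by $O(n^{-3/4})$. By Lemma 2.2 and (3.2), both $y$ and $V$ vary by $O(n^{-7/8}\sqrt{\log n})=o(\eta)$. So $(x,V/\eta)$ is constant up to $o(1)$ on every run. Summing over runs and using (A.1) proves parts 1 and 2. ∎

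**Lemma A.4.** *In case (A), with $\eta=n^{-3/4}$, all points of $\Pi_e$ have $X\in\frac g{2m}\mathbb Z$. Almost surely, for every nonempty open interval $I$, every $k\in\{-1,0,1\}$ and all large $n$, the set $\Pi_e$ of every central pair meets $\{\frac{kg}{2m}\}\times I$.*

*Proof.* At this scale $X=(s_{p'}-s_p+s_{q'}-s_q)/(2m)$, which gives the first claim. For the second, we may assume that $I$ is a bounded rational interval in $(0,\infty)$.

Take at least $cN$ levels $z_l\in g\mathbb Z$, with a large constant spacing, such that $2z_l/(Nm)$ lies in the middle half of $I$. Trial $l$ succeeds if $A$ visits $z_l$ and $A'$ visits $z_l+kg$. Under the conditioning of Step 2 above, this has probability at least $(g/2m)^2$. All trials therefore fail with probability at most $e^{-cN}$. A union bound and Borel–Cantelli finish the proof. ∎

### A.4 Efficient chords are nearly voltage-balanced

**Lemma A.5.** *For every law, all but $O(n\log n)$ efficient chords have $|V|\le Cn^{-3/4}$. In case (D), with $\eta=n^{-5/6}$,*
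$$
\lim_{K\to\infty}\limsup_{n\to\infty}\ \mathfrak m_n[\mathcal E_{\rm P}]\{|Z|>K\}=0 .
$$

*Proof.* Join each $p$ to the first node at or after $t_p+\frac12$. By Theorem 4.1, the phases of these chords move in steps $O(1/n)$ and make a full turn. So one of them, $e_0$, has $y=O(1/n)$ and $\Delta_{e_0}\ge\gamma(1-C/n^2)$. By Theorem 3.2, it has larger $G$ than every chord with $|y|>\frac14$.

Lemma 4.2 now shows that only $O(n\log n)$ efficient chords have $|y|>\frac14$. It gives the same bound for chords with $|y|\le\frac14$ and $\|\theta_e\|\le6\kappa/n$. Discard both groups.

Put $J_{\max}=\lceil\kappa\rceil+1$ if $\eta=n^{-3/4}$, and $J_{\max}=\lfloor\log^2n\rfloor$ if $\eta=n^{-5/6}$. We claim that, for a large constant $C_0$ and all $2\le J\le J_{\max}$,
$$
\text{every remaining efficient pair with }|V|\ge C_0J\eta\text{ is }J\text{-blocked}.\tag{A.2}
$$
Otherwise, choose $e'$ in the box where $Y$ has the sign of $-V$ and $X$ points from $\theta_e$ towards a nearest point of $\frac12\mathbb Z$. Since $\varepsilon\eta=o(\eta^2/\varepsilon)$, Theorem 4.1 gives $\theta_{e'}-\theta_e=(1+o(1))(x'-x)$. This is at most $6\kappa/n$ in absolute value, so $\Delta_{e'}>\Delta_e$.

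Now move from $e$ to $e'$, first vertically and then horizontally. On the vertical segment, $V$ changes by at most $3\eta$. By Theorem 3.2, $G$ increases there by at least $C_0J\eta^2$. On the horizontal segment it decreases by at most $CJ\eta^2$. For large $C_0$, the chord $e'$ dominates $e$. This proves (A.2).

If $\eta=n^{-3/4}$, no pair is $J_{\max}$-blocked. Indeed, choose $p'$ with $s_{p'}-s_p=\mp\frac34Nm+O(1)$. As $q'$ varies, $X$ moves in steps of at most $\kappa/2$, so it can be placed in either of the intervals $\pm[1,J_{\max}]$. Then $Y=\pm\frac32+o(1)$, with the sign fixed by $p'$. This proves the first assertion.

In case (D), (A.2) and Lemma A.3 exclude remaining efficient pairs with $|Z|\ge C_0J_{\max}$. Applying them to the ranges $C_0J\le|Z|<C_0(J+1)$ gives
$$
\mathfrak m_n[\mathcal E_{\rm P}]\{|Z|\ge C_0J_0\}\le C\sum_{J_0\le J\le J_{\max}}J\big(e^{-cJ}+n^{-1/30}\big)+O\Big(\frac{\log n}N\Big).
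$$
Let $n\to\infty$ and then $J_0\to\infty$. ∎

## Appendix B. Proofs of main-text statements

### B.1 Proof of Lemma 2.2

The polygonal process with $W_n(i/n)=(s_i-im)/\sqrt n$ determines the resistances. By the theorems of Donsker and Skorokhod [3], we may assume that it converges uniformly, almost surely, to $m\nu$ times a Brownian motion. The identity
$$
\sqrt n\Big(\frac in-t_i\Big)=-\frac nS\Big(W_n(i/n)-\frac inW_n(1)\Big)
$$
then gives $B_n\to B$ uniformly.

By Hoeffding's inequality, $|s_{i+k}-s_i-km|\le\sqrt{2k\log n}$ for all $i$ and all $k\le n$, except with probability at most $2n^{-2}$. By Borel–Cantelli this holds eventually. Together with the case $k=n$, it gives the estimate for $t_{i+k}-t_i$.

Finally, $\varepsilon(B_n(t_{i+k})-B_n(t_i))=k/n-(t_{i+k}-t_i)$, and $\varepsilon B_n$ varies by $O(1/n)$ between consecutive nodes. ∎

### B.2 Proof of Theorem 3.2

Put $Q=Q_1+Q_2$ and $M=\int h\,d\mu$. Since $\int h^2dt=\frac1{12}$ and $\int h\,dt=0$, estimate (2.2) gives $Q=\frac1{12}+O(\varepsilon)$ and $M=O(\varepsilon)$. The bounds on $\exp G$ follow from (3.1).

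Let $|y|\le\frac13$. The functions $\partial_xh$ and $\partial_yh$ have integral zero and bounded variation, so $\nabla M=O(\varepsilon)$. Therefore $\nabla G=\nabla\log(RQ)+O(1/n)$.

On the first arc $h=(x+\frac14-t)/\ell_1$, and on the second $h=(t-x-\frac34)/\ell_2$. Hence $\partial_yQ=-2Q_1/\ell_1+2Q_2/\ell_2$, and
$$
\partial_y\log(RQ)=\frac1{\ell_1}-\frac1{\ell_2}+\frac{\partial_yQ}Q=-\frac{Q_1-Q_2}{RQ}=-\frac V{6RQ}.
$$
This gives the formula for $\partial_yG$.

Next, $\partial_xQ=-\varepsilon\int(h^2)'\,dB_n$. Integration by parts yields
$$
\partial_xQ=\varepsilon\Big[\frac2{\ell_1^2}\int_a^bB_n\,dt+\frac2{\ell_2^2}\int_b^{a+1}B_n\,dt-\frac{B_n(a)+B_n(b)}R\Big].
$$
The bracket is bounded. As $n\to\infty$ and $y\to0$, it tends uniformly to $\alpha(x)/12$, because $\int B\,dt=0$. ∎

### B.3 Proof of Lemma 3.3

Integration by parts on each arc gives
$$
V=y+3\varepsilon\big(B_n(b)-B_n(a)\big)-6\varepsilon\int_0^1(2u-1)\big[B_n(a+\ell_1u)-B_n(b+\ell_2u)\big]\,du.\tag{B.1}
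$$
Lemma 2.2 now gives (3.2), and hence the signs at $q=p+2$ and $q=p+n-2$. It also gives
$$
n(V_{p,q'}-V_{p,q})=q'-q+O\big(\sqrt{|q'-q|\log n}\big).
$$
In particular $nV_{p,q_0}=O(\sqrt{\log n})$, and (3.3) follows. ∎

### B.4 Proof of Theorem 4.1

The claims about $\gamma$ and $x_n$ are part of Lemma A.1.

*Step 1: the secular identity.* Put
$$
\beta_k=u_k(a)-u_k(b),\qquad F=\Delta_e/\gamma,\qquad \Lambda=\Lambda_1+F(\Lambda_2-\Lambda_1),\qquad H=\sum_{k\ge3}\frac{\beta_k^2}{\Lambda_k-\Lambda}\ge0 .
$$
The number $\Lambda$ is an eigenvalue of $\operatorname{diag}(\Lambda_k)+\rho^{-1}\beta\beta^\top$. Dividing the characteristic equation by $\prod_{k\ge3}(\Lambda_k-\Lambda)$ gives, for every chord,
$$
\beta_1^2(1-F)-\beta_2^2F=(\Lambda_2-\Lambda_1)(\rho+H)F(1-F).\tag{B.2}
$$

For any two nodes $a,b$, the spectral expansions of $\boldsymbol b^\top L^\dagger\boldsymbol b$ and $\|L^\dagger\boldsymbol b\|_2^2$ read
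$$
\sum_k\frac{\beta_k^2}{\Lambda_k}=R,\qquad \sum_k\frac{\beta_k^2}{\Lambda_k^2}=R^2\operatorname{Var}_\mu h\le|b-a|^2 .
$$
Apply the second identity to the nodes $a,a'$ and to the nodes $b,b'$. This gives $\sum_k(\beta_k'-\beta_k)^2/\Lambda_k^2\le C\,d(e,e')^2$. By Cauchy–Schwarz and the first identity,
$$
\sum_{k>k_0}\frac{|\beta_k'^2-\beta_k^2|}{\Lambda_k^2}\le C\Lambda_{k_0}^{-1/2}\,d(e,e').\tag{B.3}
$$
We also have
$$
H=R-\frac{\beta_1^2}{\Lambda_1}-\frac{\beta_2^2}{\Lambda_2}+\sum_{k\ge3}\frac{\Lambda\beta_k^2}{\Lambda_k(\Lambda_k-\Lambda)}.\tag{B.4}
$$
Since $\Lambda_k-\Lambda\ge\Lambda_k/2$ for $k\ge3$, it follows that $H=O(1)$ and $|H'-H|\le C(d(e,e')+|\Lambda'-\Lambda|)$.

*Step 2: the phase.* Let $|y|\le\frac13$. By Lemma A.1, $\beta_1+i\beta_2$ equals $2\sqrt2\cos(\pi y)e^{2\pi i(x-x_n)}$ plus a function of $(x,y)$ whose size and Lipschitz constant are $O(\varepsilon)$. Its argument is therefore $2\pi\xi$, where $\xi-(x-x_n)$ also has size and Lipschitz constant $O(\varepsilon)$. Equation (B.2) becomes
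$$
\cos^22\pi\xi=F+zF(1-F),\qquad z=\frac{(\Lambda_2-\Lambda_1)(\rho+H)}{\beta_1^2+\beta_2^2}=O(\varepsilon).
$$

Define $\theta$ by
$$
e^{2\pi i\xi}=\cos2\pi\theta\sqrt{1+z\sin^22\pi\theta}+i\sin2\pi\theta\sqrt{1-z\cos^22\pi\theta}.
$$
The right side has modulus one and equals $e^{2\pi i\theta}$ at $z=0$. For small $z$, the implicit function theorem gives a solution
$$
\theta=\xi+z\Psi(\xi,z),\tag{B.5}
$$
where $\Psi$ is smooth and periodic in $\xi$. The map $F\mapsto F+zF(1-F)$ is injective on $[0,1]$. Squaring real parts therefore gives $F=\cos^22\pi\theta$.

Write $d=d(e,e')$. Step 1 gives $|z'-z|\le C\varepsilon(d+\varepsilon|\theta'-\theta|)$, while (B.5) gives $|\theta'-\theta|\le C(d+|z'-z|)$. Hence $|z'-z|\le C\varepsilon d$, which proves the bounds on $E_e$.

*Step 3: vertical increments of $z$.* Now let $x'=x$ and $y,y'=O(\varepsilon)$. Fix $k$, and consider the segment between the two chords. If $\lceil k/2\rceil$ is even, Lemma A.1 gives $\beta_k=O(\varepsilon)$ there. If it is odd, the lemma gives $\partial_y\beta_k=-\frac12(u_k'(a)+u_k'(b))=O(\varepsilon)$.

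In both cases $\beta_k^2$ changes by $O(\varepsilon|y'-y|)$. So do $R$ and $\Lambda$. Using (B.3) with arbitrarily large $k_0$ in (B.4), we obtain $H'-H=o(|y'-y|)$. Thus $z'-z=o(\varepsilon|y'-y|)$. By (B.5), it remains to prove that $\partial_y\xi=\varepsilon(\chi(x)+o(1))$ almost everywhere on the segment.

*Step 4: vertical derivative of $\xi$.* We have
$$
\partial_y\xi=-\frac1{4\pi}\operatorname{Im}\frac{U'(a)+U'(b)}{U(a)-U(b)},\qquad U(a)-U(b)=2\sqrt2e^{2\pi i(a-x_n)}+O(\varepsilon).
$$
Put $\widetilde U=\Lambda_1u_1+i\Lambda_2u_2$, so that $U''=-\widetilde U\mu$. The interval between $a+\frac12$ and $b$ has $\mu$-mass $O(\varepsilon)$. On it, $\widetilde U/(U(a)-U(b))=-2\pi^2+O(\varepsilon)$. Replacing $U'(b)$ by $U'(a+\frac12)$ therefore changes the imaginary part by $O(\varepsilon^2)$.

Test the identity
$$
U''+4\pi^2U=(4\pi^2U-\widetilde U)\,dt-\varepsilon\widetilde U\,dB_n
$$
against $k_a(t)=\cos2\pi(t-a)\operatorname{sgn}\sin2\pi(t-a)$. Integrating by parts on the two half-circles, the left side gives $-2(U'(a)+U'(a+\frac12))$. The function $4\pi^2U-\widetilde U$ has frequency one up to an error $O(\varepsilon^2)$, whereas $k_a$ has period $\frac12$. Its contribution is thus $O(\varepsilon^2)$. By Lemma A.1 and (2.2),
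$$
U'(a)+U'(a+\tfrac12)=2\sqrt2\,\pi^2\varepsilon\int k_a(t)e^{2\pi i(t-x_n)}\,dB_n+O(\varepsilon^2).
$$
Consequently
$$
\partial_y\xi=-\frac\pi4\varepsilon\int k_a(t)\sin2\pi(t-a)\,dB_n+O(\varepsilon^2).
$$
Since $a=x+O(\varepsilon)$ and $B_n\to B$ uniformly, this proves (4.1). ∎

### B.5 Proof of Lemma 4.2

By (B.2), $\beta_2^2\le(\beta_1^2+\beta_2^2)(1-F)$. The chords in question therefore satisfy $|u_2(a)-u_2(b)|\le C/n$.

Let $D(t)$ be the distance from $t$ to the critical points of $\sin2\pi(t-x_n)$. By Lemma A.1, for a large constant $C_1$, the function $u_2$ is monotone with $|u_2'|\ge cD$ on each of the two arcs where $D\ge C_1\varepsilon$. Label the endpoints so that $D(a)\le D(b)$.

There are $O((n\varepsilon)^2)=O(n)$ chords with $D(b)\le C_1\varepsilon$. For $\delta\ge C_1\varepsilon$ and $\delta\le D(b)\le2\delta$, there are $O(n\delta)$ choices of $a$, and each allows $O(1/\delta)$ choices of $b$. Summing over $O(\log n)$ dyadic values of $\delta$ proves the claim. ∎

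### B.6 Proof of Proposition 5.2

By Lemma A.2 we may take $\bar x$ regular. Since $V=O(\eta)$, we have $y=O(\varepsilon)$. Let $e'$ be any pairs with $y'\to0$. Integrate Theorem 3.2 from $e$ to $e'$, first vertically and then horizontally. Using (3.2) and the uniform estimate $\omega(d)=o(d+\eta)$, we get
$$
G'-G=\varepsilon\big(f(x')-f(x)\big)+4V^2-4(V+y'-y)^2+o\big(\varepsilon|x'-x|+|y'-y|^2+\eta^2\big).\tag{B.6}
$$

Suppose that $\bar x\notin\mathcal R$. Regularity provides a position strictly closer to $x_*$ with strictly larger $f$. Take $e'$ converging to that position, with $y'=O(1/n)$. By (B.6) and Theorem 4.1, it eventually dominates $e$.

Now let $\bar x\in\mathcal R$, and put $\sigma=\operatorname{sgn}\alpha(\bar x)$. By the definition of $\mathcal R$, the distance $\|\cdot-x_*\|$ increases at $\bar x$ in the direction $\sigma$. Thus, whenever $x'-x\to0$ and $y'\to0$, the difference $\Delta_{e'}-\Delta_e$ eventually has the sign of $-\sigma(\theta_{e'}-\theta_e)$. For bounded $(X,Y)$, the two expansions follow from Theorem 4.1 and (B.6), since $\varepsilon^2=o(\eta)$.

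It remains to localize a chord $e'$ that weakly dominates $e$. The bounds on $\exp G$ force $y'\to0$. For a representative with $|x'-x|\le1$, formula (B.6) gives $f(x')\ge f(x)-o(1)$. Theorem 4.1 gives $\|x'-x_*\|\le\|x-x_*\|+o(1)$. As $\bar x\in\mathcal R$, every limit point of $x'$ equals $\bar x$ modulo $\frac12$. Choose the representative with $x'-x\to0$, and put $D=|y'-y|$.

The inequalities $\Delta_{e'}\ge\Delta_e$ and $G'\ge G$ now give, respectively,
$$
\sigma(x'-x)\le C\varepsilon D,\qquad
0\le\big(|\alpha(\bar x)|+o(1)\big)\varepsilon\sigma(x'-x)+C\eta^2-D^2 .
$$
Hence $D^2\le C\varepsilon^2D+C\eta^2$, so $D=O(\eta)$. The same inequalities then yield $-C\eta^2/\varepsilon\le\sigma(x'-x)\le C\varepsilon\eta$. Thus $(X,Y)$ is bounded. ∎

### B.7 Proof of Theorem 5.1

Part 1 follows from Lemma A.5 and (A.1).

For the other parts, let $\mathcal A$ be either $\mathcal E_{\rm P}$ or its subset of chords that no other chord weakly dominates. The size of $\mathcal F_{\rm P}$ lies between the sizes of these two sets. By Lemma A.5 and (A.1), the measures $\mathfrak m_n[\mathcal A]$ are tight and have bounded mass. Every subsequential limit has a density $\varrho\le1$. We determine $\varrho$ at a Lebesgue point $(\bar x,Z)$ with $\bar x$ regular and $Z\ne0$.

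Proposition 5.2 applies to every sequence converging to $(\bar x,Z)$. Each eventual conclusion drawn from it therefore holds, for large $n$, on some fixed neighborhood of that point. In particular, $\varrho(\bar x,Z)=0$ if $\bar x\notin\mathcal R$. Assume from now on that $\bar x\in\mathcal R$, and write $\alpha=\alpha(\bar x)$ and $\chi=\chi(\bar x)$.

*Case (D).* Choose finite unions of compact rational boxes with $\mathcal C^-\subset\operatorname{int}\mathcal D$ and $\mathcal D\subset\operatorname{int}\mathcal C^+$. On a neighborhood of $(\bar x,Z)$, Proposition 5.2 gives
$$
\Pi_e\cap\mathcal C^+=\emptyset\ \Longrightarrow\ e\in\mathcal A\ \Longrightarrow\ \Pi_e\cap\mathcal C^-=\emptyset .
$$
By Lemma A.3, $e^{-|\mathcal C^+|}\le\varrho(\bar x,Z)\le e^{-|\mathcal C^-|}$. Both areas can be made arbitrarily close to $|\mathcal D|$. By (5.2),
$$
\varrho(\bar x,Z)=\exp\Big(-\frac{16|Z|^3}{3|\alpha|}\Big),\qquad
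\int_{\mathbb R}\varrho(\bar x,Z)\,dZ=\Gamma(4/3)\Big(\frac{3|\alpha|}2\Big)^{1/3}.
$$

*Case (A).* We ignore the null set $8mZ^2=g|\alpha|$ and distinguish three situations.

- Suppose that $8mZ^2>g|\alpha|$. Lemma A.4 supplies $e'$ with $X=-\operatorname{sgn}(\alpha)\,g/(2m)$ and $Y$ close to $-Z$. This point lies in the interior of $\mathcal D$, so $e'$ dominates $e$.
- Suppose that $\alpha\chi Z>0$. Lemma A.4 supplies $e'$ with $X=0$ and $Y$ close to $-Z$, so $G'>G$. By (4.1), $\Delta_{e'}-\Delta_e$ has the sign of $-\alpha\chi Y$, which is positive. Again $e$ is dominated.
- Suppose that $8mZ^2<g|\alpha|$ and $\alpha\chi Z<0$, and let $e'$ weakly dominate $e$. Its coordinates approach $\mathcal D$, on which $|X|<g/(2m)$. Hence eventually $X=0$ and $Y\ne0$. By (4.1), $\Delta_{e'}\ge\Delta_e$ forces $YZ>0$. On the segment from $e$ to $e'$, the imbalance $V$ then has the sign of $Z$ and satisfies $|V|\ge|Z|\eta/2$. Theorem 3.2 gives $G'<G$, a contradiction. So $e\in\mathcal A$.

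Thus $\varrho(\bar x,\cdot)$ is the indicator of an interval of length $(g|\alpha|/8m)^{1/2}$.

In both cases the limit is the same along all subsequences. The total mass of $\mathfrak m_n[\mathcal A]$ is $2|\mathcal A|/(nN)$, and $\mathbb T$ covers $\mathbb R/\frac12\mathbb Z$ twice. The stated limits therefore hold almost surely under the coupling, and hence in distribution. They are finite because $\alpha$ is continuous, and positive by Lemma A.2. ∎

### B.8 Proof of Corollary 6.1

Part 1 follows from $\operatorname{cov}(\mathcal Q)\le|\mathcal Q|/|\mathcal E_{\rm P}|$ and the positivity of the limits in Theorem 5.1.

For part 2, fix $K_0$. By (3.3), the set $\mathcal V_K$ eventually contains every chord with $|V|\le K_0\eta$. Lemma A.5 and Theorem 5.1 give the claim as $K_0\to\infty$.

For part 3, let $h_x$ be the voltage at $(x,0)$, and set
$$
\psi(x)=-6\Big(\int_x^{x+1/2}h_x^2\,dB-\int_{x+1/2}^{x+1}h_x^2\,dB\Big).
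$$
By (B.1), $\psi$ is continuous, and chords with $V=O(\eta)$ satisfy $y/\varepsilon=\psi(x)+o(1)$.

The kernel defining $\psi$ changes sign under translation by $\frac12$. Hence $\psi$ depends only on the odd frequencies of $B$. It is therefore independent of $\alpha$ and $\mathcal R$, which depend only on the even ones. Each $\psi(x)$ is a centered Gaussian with variance $36\nu^2\int h_x^4\,dt=9\nu^2/20$. In particular, $\{x:|\psi(x)|=t/2\}$ is almost surely null.

The at most $3n$ additional chords in $\mathcal P_\tau$ are negligible. The convergence of measures proved in B.7 gives, almost surely,
$$
\operatorname{cov}(\mathcal P_\tau)\to\frac{\int_{\mathcal R}|\alpha|^s\,\mathbf 1\{|\psi|\le t/2\}\,dx}{\int_{\mathcal R}|\alpha|^s\,dx},
$$
where $s=\frac13$ in case (D) and $s=\frac12$ in case (A). By independence and bounded convergence, the expectation tends to
$$
\mathbb P(|\psi(0)|\le t/2)=2\Phi\Big(\frac{\sqrt5\,t}{3\nu}\Big)-1 .
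$$

Finally, the bounds on the node gaps give $|\mathcal P_\tau|\ge c\min(\tau,1)n^2-O(n)$. So a set of size $o(n^{3/2})$ requires $\tau\sqrt n\to0$. ∎
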